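# Efficient Estimation from Length-Biased Data When the Density Is Positive at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean and the distribution function of a nonnegative variable $X$ are estimated from a length-biased sample. Cox's estimator, which is the nonparametric maximum likelihood estimator, is known to be efficient if $E[X^{-1}]<\infty$. This condition fails for every continuous density with $f(0)>0$. For such densities we find the exact asymptotic minimax risk over every infinite-dimensional class defined by bounds on Hölder seminorms on $[0,1]$, provided that the class has an interior point that is positive on $[0,1]$. One formula covers finite smoothness, Gevrey classes and analytic classes. Cox's estimator has efficiency $1/(s+1)$ under Hölder smoothness $s$. It has efficiency zero under analyticity, where the optimal variance is of order $(\log\log n)/n$. For the mean under quadratic loss, we obtain the price of not knowing the class, with the sharp constant when the competing risks have different orders. For the weights $x^a$, $a>1$, we obtain the minimax rates.

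**Keywords:** Biased data; harmonic mean; boundary problem; asymptotic efficiency; adaptive estimation

## 1. Introduction

Under length-biased (LB) sampling, a nonnegative variable $X$ with density $f$, distribution function $F$ and mean $\mu$ is seen only through a sample $Y_1,\dots,Y_n$ from the density $xf(x)/\mu$. Cox (1969) estimated $\mu$ by the harmonic mean, and $F$ by giving $Y_i$ a mass proportional to $1/Y_i$. This is the nonparametric maximum likelihood estimator (Vardi (1982)). It is root-$n$ consistent and efficient when $E[X^{-1}]<\infty$ (Gill et al. (1988)). The harmonic mean also normalizes the density estimators of Bhattacharyya et al. (1988) and Jones (1991).

Kakizawa (2023) used asymmetric kernels to remove the boundary bias from the numerators of these two density estimators, and stabilized their common denominator by a ridge. As is usual in this area (e.g., Borrajo et al. (2017)), he assumed $E[X^{-1}]<\infty$, and he noted that his conditions force $f(0)=0$. This leaves out the exponential density, and any continuous lifetime density with a positive initial hazard. For these densities the denominator has a boundary problem of its own. To our knowledge, it has not been determined how well $\mu$ and $F$ can then be estimated.

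This paper answers that question. Suppose that the Hölder seminorm of order $s$ of $f$ on $[0,1]$ is at most $M(s)\in(0,\infty]$ for each $s>0$, and put

$$L_n=\inf_{s>0}\Big\{2\log(s+1)+\frac{\log_+(n^{1/2}M(s))}{s+1}\Big\}.\tag{1}$$

No monotonicity or convexity of $M$ is needed. Under the nondegeneracy assumptions of Section 3, we prove the following.

- The efficient variance for $\mu$ is $\mu^3f(0)L_n/n$. The efficient uniform error for $F$ is $\{\mu f(0)L_n/n\}^{1/2}$ times the maximum modulus of a Brownian motion on $[0,1]$. An explicit estimator that uses $M$ attains both bounds.
- Cox's estimator obeys the same limit laws with $\frac12\log n$ in place of $L_n$, so it is inefficient in every such class. In particular, the asymptotic minimaxity of the empirical distribution function (Dvoretzky et al. (1956)) does not carry over to it.
- Suppose that an estimator of $\mu$ has quadratic risk $O(\lambda_n/n)$ at one interior density, where $1\le\lambda_n=o(L_n)$. Then its maximal risk exceeds the efficient one by a factor of at least $\{2+o(1)\}\log(L_n/\lambda_n)$. A data-driven estimator shows that the constant 2 is sharp.
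- For the weights $x^a$, $a>1$, a variant of (1) gives the minimax rate. For area-biased data and analytic densities it is $n^{-1/2}\log n$, against $n^{-1/3}$ for Cox's estimator.

The closest earlier results concern Wicksell's problem. There, Groeneboom and Jongbloed (1995) found the rate $(n^{-1}\log n)^{1/2}$, and Golubev and Levit (1998) and Gili et al. (2024) obtained efficiency bounds that depend on a Hölder exponent. The Hölder case of our result for $\mu$ is an analogue of theirs.

Khan and Tamer (2010) studied the irregularity caused by large inverse weights. Trimming such weights and repairing the bias by a polynomial fit was proposed in econometric models by Ma and Wang (2020) and Sasaki and Ura (2022). For local polynomials where data are scarce, see Gaïffas (2005) and Bertin and Klutchnikoff (2026). Donoho and Liu (1991) describe the risk for a linear functional, up to a constant factor, by a modulus of continuity. Our adaptation arguments follow Lepski (1990) and Brown and Low (1996). What makes an exact formula possible for an arbitrary $M$ is that the degree and the window of the fit are optimized together, and that V. A. Markov's inequality then gives a matching lower bound for all the smoothness constraints at once.

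Section 2 explains the boundary problem and defines two estimators. The assumptions are in Section 3, the theorems in Section 4, and examples in Section 5. Section 6 discusses limitations. The appendices contain the proofs.

We write $\|g\|_{\mathcal S}=\sup_{\mathcal S}|g|$, $\|\xi\|_{(q)}=(E|\xi|^q)^{1/q}$ and $\log_+=\max(\log,0)$, and $\chi$ denotes an indicator. The variable $Z$ is standard normal, $W$ is a standard Brownian motion, and $W^*=\|W\|_{[0,1]}$.

## 2. Preliminaries

### 2.1. Biased Density and Cox's Estimator

Let $Y_1,\dots,Y_n$ be iid with density $y^af(y)/\mu$, where $a\ge1$ is known and $\mu=E[X^a]$. The LB case is $a=1$. Put

$$c=\frac{a+1}2,\qquad\theta=\frac1\mu,\qquad h=\theta f,\qquad G=\theta F,\qquad v=h(0),\qquad\sigma_f^2=\mu f(0).$$

Thus $Y_i$ has density $y^ah(y)$, and $G(\infty)=\theta$. Cox's estimators are

$$\hat G_C(x)=\frac1n\sum_{i=1}^nY_i^{-a}\chi_{\{Y_i\le x\}},\qquad\hat\mu_C=\frac1{\hat G_C(\infty)},\qquad\hat F_C=\hat\mu_C\hat G_C.$$

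### 2.2. Boundary Problem of the Normalizing Constant

Let $a=1$ and $f(0)>0$. The observations in an interval $(u,u']$ near the origin contribute about $n^{-1}v\log(u'/u)$ to the variance of $\hat G_C(\infty)$. Every dyadic interval therefore contributes the same amount, down to the smallest observation, which is of order $n^{-1/2}$. This accounts for the factor $\frac12\log n$.

A ridge does not remove the difficulty. For smooth $f$, the denominator $n^{-1}\sum_i(Y_i+\epsilon)^{-1}+\epsilon$ of Kakizawa (2023) has bias $-v\epsilon\log(1/\epsilon)+O(\epsilon)$. With $\epsilon\propto n^{-1/2}$, this is harmless in his setting $v=0$, but is of order $n^{-1/2}\log n$ when $v>0$.

We instead use the inverse weights only above a point $\beta$, and recover the mass below $\beta$ from the smoothness of $f$. The number $e^{-L_n}$ is, roughly, the largest $\beta$ for which this mass can be recovered with error $O(n^{-1/2})$.

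### 2.3. Two Estimators

**The first estimator.** Let $Q_k(x)=(2k+a+1)^{1/2}P_k^{(a,0)}(1-2x)$, where $P_k^{(a,0)}$ is the Jacobi polynomial. Given $m\in\mathbb N$ and $0<\delta\le1$, define the signed asymmetric kernel

$$\mathcal K(y;x)=\delta^{-2c}\sum_{k=0}^{m-1}Q_k(y/\delta)Q_k(x/\delta)\chi_{\{y\le\delta\}},\qquad0\le x\le\delta.$$

Put $\beta=\delta/m^2$ and $\hat h(x)=\max\{0,n^{-1}\sum_i\mathcal K(Y_i;x)\}$. Then set

$$\hat G(x)=\int_0^{\min(x,\beta)}\hat h(t)\,dt+\frac1n\sum_{i=1}^nY_i^{-a}\chi_{\{\beta<Y_i\le x\}},$$

$$\hat\mu=\frac1{\max\{\hat G(\infty),1/n\}},\qquad\hat F=\hat\mu\hat G.$$

**The second estimator** ($a=1$). Let $P_k$ be the Legendre polynomial, and define the nonnegative weights

$$\psi_k(y)=\frac{1-P_k(1-2y)\chi_{\{y\le1\}}}y,\qquad k\in\mathbb N.$$

We average them over the degree. For $N\in\mathbb N$, let $\nu_N=N+U_1+\dots+U_N$, where the $U_j$ are independent and $U_j$ is uniform on $\{0,\dots,\lceil N/j\rceil-1\}$. Define the nonrandom function $\bar\psi_N=E[\psi_{\nu_N}]$.

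Let $\bar\ell=\frac12\log n-(\log n)^{1/2}$. Given two sequences $\lambda_n$ and $\omega_n$, put

$$\ell_j=\min(\lambda_ne^{\sqrt j},\bar\ell),\qquad N_j=\lceil\ell_j^2e^{\ell_j/2}\rceil,\qquad z_j^2=2\sqrt j+8\log(j+1)+\omega_n$$

for $0\le j\le J$, where $J$ is the first index with $\ell_J=\bar\ell$. Let

$$T_j=\frac1n\sum_{i=1}^n\bar\psi_{N_j}(Y_i),\qquad\hat v=2n^{-1/2}\#\{i:Y_i\le n^{-1/4}\}.$$

Finally, set

$$\hat\jmath=\min\big\{j:|T_j-T_k|\le z_k(\hat v\ell_k/n)^{1/2}\text{ for all }j<k\le J\big\},\qquad\tilde\mu=\frac1{\max(T_{\hat\jmath},1/n)}.$$

## 3. Assumptions

For $s>0$ and $k=\lceil s\rceil-1$, let

$$[f]_s=\frac1{k!}\sup_{0\le x<y\le1}\frac{|f^{(k)}(y)-f^{(k)}(x)|}{(y-x)^{s-k}},$$

with $[f]_s=\infty$ if the restriction of $f$ to $[0,1]$ is not $k$ times differentiable. Fix $K>0$ and a function $M:(0,\infty)\to(0,\infty]$. Let $\mathcal F=\mathcal F(M)$ be the class of densities on $[0,\infty)$ such that

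$$[f]_s\le M(s)\ \text{ for all }s>0,\qquad f(0)\ge1/K,\qquad\mu\le K.$$

No smoothness is required outside $[0,1]$. Any other interval $[0,x_0]$ is covered by a change of scale. The following assumption is made throughout.

**M.** (i) $M(s_0)<\infty$ for some $s_0>0$. (ii) $\inf_{0<s\le S}M(s)>0$ for every $S<\infty$.

Part (ii) excludes only classes whose members are polynomials of bounded degree on $[0,1]$. For the lower bounds we need an interior point of the class.

**I.** The density $f_0$ is positive on $[0,1]$, $f_0(0)>1/K$, its moment $\mu_0$ is less than $K$, and there is a $\kappa<1$ such that $[f_0]_s\le\kappa M(s)$ for all $s$.

For $\eta>0$, write $\mathcal F_\eta=\{f\in\mathcal F:|f-f_0|\le\eta f_0\}$. The second estimator requires:

**B.** $\lambda_n\to\infty$, $\lambda_n\le\bar\ell$, $\omega_n\to\infty$ and $\omega_n\le\log\lambda_n$, for large $n$.

For general $a$, define

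$$\Lambda_n(s)=2\log(s+1)+\frac{\log_+(n^{1/2}M(s))}{s+c},\qquad L_n=L_n(M)=\inf_{s>0}\Lambda_n(s),$$

which is (1) when $a=1$. To tune the first estimator, take any $s=s_n$ with $\Lambda_n(s)\le L_n+1$, and put

$$m=\lceil s\rceil,\qquad\delta=\min\{1,(n^{1/2}M(s))^{-1/(s+c)}\}.$$

Since $(s+1)/2\le m\le s+1$, we then have

$$|\log(1/\beta)-L_n|\le2,\qquad M(s)\delta^{s+c}\le n^{-1/2}.\tag{2}$$

## 4. Main Results

### 4.1. Efficiency under LB Sampling

In Subsections 4.1 and 4.2, $a=1$. For arbitrary estimators $\check\mu$ and $\check F$, define the standardized errors

$$\mathcal E(\check\mu)=\frac{n^{1/2}}{\sigma_f}\Big(\frac{\check\mu}\mu-1\Big),\qquad\mathcal E(\check F)=\frac{n^{1/2}}{\sigma_f}\|\check F-F\|_{[0,\infty)}.$$

We begin with the benchmark. Its first assertion is a standard consequence of $1/Y$ lying in the domain of attraction of the normal law.

**Theorem 1.** *Under Assumption M, for every $f\in\mathcal F$,*

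$$(\tfrac12\log n)^{-1/2}\mathcal E(\hat\mu_C)\xrightarrow dZ,\qquad(\tfrac12\log n)^{-1/2}\mathcal E(\hat F_C)\xrightarrow dW^*.$$

**Theorem 2.** *Under Assumption M, along every sequence $f=f_n\in\mathcal F$,*

$$L_n^{-1/2}\mathcal E(\hat\mu)\xrightarrow dZ,\qquad L_n^{-1/2}\mathcal E(\hat F)\xrightarrow dW^*,$$

*and the absolute moments of all positive orders converge.*

**Theorem 3.** *Under Assumptions M and I, for all $q>0$ and $\eta>0$,*

$$\lim_{n\to\infty}\inf_{\check\mu}\sup_{f\in\mathcal F_\eta}E_f\big|L_n^{-1/2}\mathcal E(\check\mu)\big|^q=E|Z|^q,$$

$$\lim_{n\to\infty}\inf_{\check F}\sup_{f\in\mathcal F_\eta}E_f\big|L_n^{-1/2}\mathcal E(\check F)\big|^q=E[(W^*)^q],$$

*where the infima are over all estimators. The same limits hold with $\mathcal F$ in place of $\mathcal F_\eta$. They are attained by $\hat\mu$ and $\hat F$.*

The efficiency of Cox's estimators, as a ratio of asymptotic variances, is therefore $2L_n/\log n$. Its upper limit is at most $1/(s_0+1)<1$.

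**Remark 1.** The statistic $\hat\mu^2\hat v$ is uniformly consistent for $\sigma_f^2$; see (A8). Hence Theorem 2 gives confidence intervals for $\mu$, and bands for $F$, whose coverage converges to the nominal level uniformly over $\mathcal F$.

**Remark 2.** Nothing need be lost when $f(0)=0$. If $\delta$ is divided by $L_n$, then Theorem 2 holds with the same proof. If $f$ obeys the smoothness bounds and $f(0)=0$, Lemmas A4 and A5 then give $\|\hat G-\hat G_C\|_{[0,\infty)}=o_p(n^{-1/2})$.

### 4.2. Unknown Smoothness

For a class $\mathcal G$, let $R_n(\check\mu;\mathcal G)=\sup_{f\in\mathcal G}E_f[\mathcal E(\check\mu)^2]$. By Theorem 3, the smallest possible value of $R_n(\check\mu;\mathcal F)$ is $\{1+o(1)\}L_n$. The estimator $\tilde\mu$ uses neither $M$ nor $K$.

**Theorem 4.** *Under Assumptions M and B, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all large $n$,*

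$$R_n(\tilde\mu;\mathcal F)\le\begin{cases}(1+\varepsilon)\lambda_n,&L_n<\lambda_n,\\ L_n\{(2+\varepsilon)\log(L_n/\lambda_n)+C_\varepsilon\omega_n\},&L_n\ge\lambda_n.\end{cases}$$

The sequence $\omega_n$ may diverge arbitrarily slowly. The next theorem shows that the constant 2 cannot be lowered, and that $\omega_n$ cannot be replaced by a constant.

**Theorem 5.** *Suppose that Assumptions M and I hold, and let $\check\mu$ be any sequence of estimators.*

*(i) If $R_n(\check\mu;\{f_0\})=O(\lambda_n)$, where $\lambda_n\ge1$ and $L_n/\lambda_n\to\infty$, then*

$$\liminf_{n\to\infty}\frac{R_n(\check\mu;\mathcal F)}{L_n\log(L_n/\lambda_n)}\ge2.$$

*(ii) Let $M'$ also satisfy Assumptions M and I, with the same $f_0$, and let $L_n(M')/L_n(M)\to\tau\in(0,1)$. If $R_n(\check\mu;\mathcal F(M'))\le\{1+o(1)\}L_n(M')$, then $R_n(\check\mu;\mathcal F(M))/L_n(M)\to\infty$.*

### 4.3. Stronger Size Bias

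**Theorem 6.** *Let $a>1$ and $q\ge1$, and suppose that Assumptions M and I hold. Then both*

$$\inf_{\check\mu}\sup_{f\in\mathcal F}\|\check\mu/\mu-1\|_{(q)}\qquad\text{and}\qquad\inf_{\check F}\sup_{f\in\mathcal F}\big\|\,\|\check F-F\|_{[0,\infty)}\big\|_{(q)}$$

*are of exact order $n^{-1/2}\exp\{(a-1)L_n/2\}$. This order is attained by $\hat\mu$ and $\hat F$.*

For comparison, $P[Y^{-a}>t]\sim vt^{-(a+1)/a}/(a+1)$. By the classical stable limit theorem, $\hat\mu_C$ converges at the exact rate $n^{-1/(a+1)}$, however smooth $f$ is.

## 5. Examples

Table 1 evaluates $L_n$ for four classes. In each row, $M=\infty$ at the orders not displayed. Here $k$ runs over $\mathbb N$, and $A\ge1$, $\gamma\ge1$ are constants.

**Table 1.** Efficient variance factor and efficiency of Cox's estimator for LB data (leading terms), and minimax rate for area-biased data.

| Class | $L_n$ for $a=1$ | Efficiency of Cox's estimator | Rate for $a=2$ |
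|---|---|---|---|
| Hölder: $M(s)=A$ for one $s$ | $\dfrac{\log n}{2(s+1)}$ | $\dfrac1{s+1}$ | $n^{-(s+1)/(2s+3)}$ |
| $M(k)=Ae^{k^2}$ | $(2\log n)^{1/2}$ | $(8/\log n)^{1/2}$ | $n^{-1/2}e^{\{1+o(1)\}\sqrt{(\log n)/2}}$ |
| Gevrey: $M(k)=A^k(k!)^{\gamma-1}$ | $(\gamma+1)\log\log n$ | $\dfrac{2(\gamma+1)\log\log n}{\log n}$ | $n^{-1/2}(\log n)^{(\gamma+1)/2}$ |
| Analytic: $M(k)=A^k$ | $2\log\log n$ | $\dfrac{4\log\log n}{\log n}$ | $n^{-1/2}\log n$ |

In the last two rows, $\Lambda_n(k)=(\gamma+1)\log(k+1)+(\log n)/(2k+2c)+O(1)$ uniformly in $k$, with $\gamma=1$ in the analytic case. The best $k$ is of order $\log n$, and $L_n=(\gamma+1)\log\log n+O(1)$.

Kakizawa (2023) assumed that $f''$ is Hölder continuous, so that $2<s\le3$. Under this smoothness, with $f(0)>0$, the asymptotic variance of the harmonic mean is three to four times the efficient one.

Every density that is positive and analytic on $[0,1]$ and has a finite mean, such as the exponential, is an interior point of an analytic class. With $\lambda_n=2\log\log n+(\log\log n)^{1/2}$, the estimator $\tilde\mu$ is efficient over all these classes simultaneously. Over a Hölder class it satisfies

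$$R_n(\tilde\mu;\mathcal F)\le\{1+o(1)\}\frac{\log n\,\log\log n}{s+1}.$$

If that Hölder class has an analytic interior point, then Theorem 5(i) shows that no estimator that is rate-optimal over the analytic classes has a smaller leading term.

## 6. Discussion

When $f(0)>0$, the first-order error in $\mu$ and in the whole of $F$ comes from the observations near the origin. Smoothness near that one point therefore changes the efficiency bound, which does not happen in the regular case $E[X^{-1}]<\infty$.

For $a=1$ the leading terms grow logarithmically or more slowly, and we make no claim about the gain at moderate sample sizes. We have not determined the minimax constants for $a>1$, or the price of adaptation for $F$. Censored LB data are also outside the scope of this paper.

## Appendix A

Constants denoted by $C$, and all $O$ and $o$ terms, may depend on $a$, $M$ and $K$, and in the lower bounds on $f_0$. They are uniform over $f\in\mathcal F$. The sample size is taken to be large.

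### Appendix A.1. Classical Results

**(C1) Jacobi polynomials** (Szegő (1975; (4.3.3), (4.21.7) and Theorem 7.32.1)). The $Q_k$ are orthonormal in $L^2([0,1],x^adx)$, and $\|Q_k\|_{[0,1]}=(2k+a+1)^{1/2}\binom{k+a}k$. Hence

$$\sum_{k<m}\|Q_k\|_{[0,1]}^2\le Cm^{4c}.\tag{A1}$$

Also, $\frac{k+a}2P_k^{(a,0)}$ is the derivative of $P_{k+1}^{(a-1,-1)}$, which equals $0$ at $-1$ and $\binom{k+a}{k+1}$ at $1$. Hence

$$\gamma_k:=\int_0^1Q_k(x)\,dx=\frac{(2k+a+1)^{1/2}\,\Gamma(k+a)}{\Gamma(a)(k+1)!}\asymp(k+1)^{a-3/2}.\tag{A2}$$

**(C2) Legendre polynomials** (Szegő (1975; Sections 4.8, 7.3 and 7.32)). On $[-1,1]$, we have $|P_k|\le1$ and $|P_k'|\le k(k+1)/2$. For $0<\vartheta<\pi$, we have $|P_k(\cos\vartheta)|\le(k\sin\vartheta)^{-1/2}$ and

$$P_k(\cos\vartheta)=\frac2\pi\int_\vartheta^\pi\frac{\sin\{(k+\frac12)\varphi\}}{(2\cos\vartheta-2\cos\varphi)^{1/2}}\,d\varphi,\qquad k\ge0.\tag{A3}$$

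**(C3) V. A. Markov's inequality** (Borwein and Erdélyi (1995; Section 5.2)). It implies that a polynomial $u$ of degree at most $m$ satisfies $\|u^{(k)}\|_{[0,1]}\le(2m^2)^k\|u\|_{[0,1]}/k!$ for all $k$.

**(C4) Bernstein's inequality.** Let $\bar\xi$ be the average of $n$ iid centered variables that are bounded by $b$ and have variance at most $\sigma^2$. Then, for $x>0$ and $q\ge1$,

$$P[|\bar\xi|>x]\le2\exp\Big\{-\frac{nx^2}{2(\sigma^2+bx/3)}\Big\},\qquad\|\bar\xi\|_{(q)}\le Cq\Big(\frac\sigma{\sqrt n}+\frac bn\Big).$$

**(C5) Local asymptotic normality.** Suppose that, under $P_{n,0}$ and for each $t\in\mathbb R^d$,

$$\log\frac{dP_{n,t}}{dP_{n,0}}=t'\Delta_n-\tfrac12t'\Sigma^{-1}t+o_p(1),\qquad\Delta_n\xrightarrow dN(0,\Sigma^{-1}).$$

(a) Let $g_n(t)\to Ht$ for a matrix $H$, and let $|\cdot|$ be a norm. Then any statistics $V_n$ satisfy

$$\sup_I\liminf_{n\to\infty}\max_{t\in I}E_t|V_n-g_n(t)|^q\ge E|N(0,H\Sigma H')|^q,$$

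where $I$ runs over finite sets (van der Vaart and Wellner (1996; Theorem 3.11.5)).

(b) Let $V_n$ be tight under $P_{n,0}$. Then there are a subsequence and a randomized statistic $V$ in the experiment $X\sim N(t,\Sigma)$ such that $V_n\xrightarrow dV$ under every $t$ (Prohorov's theorem, Le Cam's third lemma, and van der Vaart (1998; Theorems 9.3 and 9.4)).

### Appendix A.2. Auxiliary Lemmas

**Lemma A1.** *Let $f\in\mathcal F$, $\alpha=\min(s_0,1)$ and $\rho=s_0/(2s_0+2c)$.*

*(i) If $M(s)<\infty$, the Taylor polynomial $p_s$ of $f$ at $0$, of degree $\lceil s\rceil-1$, satisfies $|f(x)-p_s(x)|\le M(s)x^s$ on $[0,1]$.*

*(ii) On $[0,1]$, $f\le C$ and $|f(x)-f(0)|\le Cx^\alpha$. The numbers $\theta$ and $v$ are bounded away from $0$ and $\infty$. For $0<u<u'\le1$,*

$$\int_u^{u'}y^{-1}h(y)\,dy=v\log(u'/u)+O(1).\tag{A4}$$

*(iii) $L_n\to\infty$, and $e^{cL_n}\le Cn^{1/2-\rho}$.*

**Proof.** Part (i) is Taylor's theorem. It gives $\int_0^1|p_{s_0}|\le1+M(s_0)$, so the coefficients of $p_{s_0}$ are bounded. This yields the two bounds on $f$. Boundedness of $f$ on $[0,1]$ keeps $\mu$ away from $0$, and the rest of (ii) follows.

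For (iii), $\Lambda_n(s)\ge2\log(S+1)$ when $s>S$, whereas $\inf_{s\le S}\Lambda_n(s)\to\infty$ by M(ii). The upper bound follows from $L_n\le\Lambda_n(s_0)$. □

Part (iii) of the next lemma uses the classical device of convolving uniform laws to obtain a rapidly decreasing Fourier transform. See Ivanov et al. (2010) for related localized polynomial kernels.

**Lemma A2.** *(i) We have $0\le\psi_k(y)\le2\min(k^2,1/y)$. The function $r_k(y)=\psi_k(y)-y^{-1}\chi_{\{y>k^{-2}\}}$ vanishes for $y>1$, and $\int|r_k|+\int yr_k^2\le C$.*

*(ii) We have $\bar\psi_N\le2N^2(2+\log N)^2$, and*

$$\int_0^\infty y\big\{\bar\psi_N(y)-y^{-1}\chi_{\{y>N^{-2}\}}\big\}^2dy\le C\log(2+\log N).$$

*(iii) The polynomial $\Pi_N(x)=E[P_{\nu_N}(1-2x)]$ is orthogonal in $L^2[0,1]$ to all polynomials of degree less than $N$. With $b_N=N/\{2\log(eN)\}$, it satisfies $|\Pi_N(x)|\le\exp(1-b_N\sqrt x)$ on $[0,1]$.*

**Proof.** (i) The bounds on $\psi_k$ follow from those on $P_k$ and $P_k'$. By (C2),

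$$\int|r_k|\le2+\int_{k^{-2}}^1k^{-1/2}y^{-5/4}(1-y)^{-1/4}dy\le C.$$

Since $|yr_k(y)|\le2$, the second integral is bounded too.

(ii) We have $N\le\nu_N\le N(2+\log N)$. For $k$ in this range, $\psi_k(y)-y^{-1}\chi_{\{y>N^{-2}\}}=r_k(y)+y^{-1}\chi_{\{k^{-2}<y\le N^{-2}\}}$. Apply (i) and Jensen's inequality.

(iii) Orthogonality holds because $\nu_N\ge N$. Write $x=\sin^2(\vartheta/2)$. For $\vartheta\le\varphi\le\pi$,

$$|Ee^{iU_j\varphi}|\le\{\lceil N/j\rceil\sin(\varphi/2)\}^{-1}\le j/(N\sqrt x).$$

Thus $|Ee^{i\nu_N\varphi}|\le k!/(N\sqrt x)^k$ for every $k\ge0$, since the factors with $j>N$ exceed 1. As $e^{t/2}=\sum_k2^{-k}t^k/k!\le2\max_kt^k/k!$, we obtain

$$|E\sin\{(\nu_N+\tfrac12)\varphi\}|\le2e^{-N\sqrt x/2}\le2x^{-1/2}e^{-N\sqrt x/2}\sin(\varphi/2).$$

Insert this in (A3), and use (A3) again with $k=0$. The result is $|\Pi_N(x)|\le\min\{1,2x^{-1/2}e^{-N\sqrt x/2}\}$.

For $x\ge N^{-2}$, the claim follows from $\min(1,t)\le t^{1/\log(eN)}$. For $x<N^{-2}$, it follows from $b_N\sqrt x\le1/2$. □

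The next lemma says that a polynomial of degree somewhat below $e^{L_n/2}$, whose size is that of the sampling noise, satisfies all the smoothness constraints simultaneously.

**Lemma A3.** *There is a constant $C_0>1$ with the following property. Let $\zeta\ge\log C_0$ and $2\log m\le L_n-\zeta$. If $u$ is a polynomial of degree less than $m$ and $n\int_0^1x^au^2\le A^2$, then*

$$\|u\|_{[0,1]}\le CAn^{-\rho},\qquad[u]_s\le C_0e^{-\zeta}A\,M(s)\quad\text{for all }s>0.$$

**Proof.** By (A1) and the Cauchy–Schwarz inequality, $\|u\|_{[0,1]}\le CAn^{-1/2}m^{2c}$. Lemma A1(iii) gives the first claim.

If $s+1>m$, then $[u]_s=0$. Let $s+1\le m$ and $k=\lceil s\rceil-1$. With all norms taken on $[0,1]$, (C3) gives

$$[u]_s\le\frac{(2\|u^{(k)}\|)^{k+1-s}\,\|u^{(k+1)}\|^{s-k}}{k!}\le\frac{2(2m^2)^s}{(k!)^2}\|u\|.$$

Also, $(s+1)^{s+c}\le(k+2)^{k+1+c}\le k!\,e^{k+2}(k+2)^{1+c}\le k!\,C^{s+c}$. Hence, for a constant $C_0>1$,

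$$[u]_s\le An^{-1/2}\Big\{\frac{C_0m^2}{(s+1)^2}\Big\}^{s+c}.$$

On the other hand, $\Lambda_n(s)\ge L_n\ge\zeta+2\log m>2\log(s+1)$. So the $\log_+$ term in $\Lambda_n(s)$ is positive, and

$$n^{1/2}M(s)\ge\Big\{\frac{e^\zeta m^2}{(s+1)^2}\Big\}^{s+c}.$$

Therefore $[u]_s\le A(C_0e^{-\zeta})^{s+c}M(s)$. Since $C_0e^{-\zeta}\le1$ and $s+c\ge1$, the second claim follows. □

## Appendix B

### Appendix B.1. Preliminary Results for the Upper Bounds

Let $S(u,x]=n^{-1}\sum_iY_i^{-a}\chi_{\{u<Y_i\le x\}}-\int_u^xh$.

**Lemma A4.** *For $0<u<u'\le\infty$ and $q\ge1$,*

$$\Big\|\sup_{u\le x\le u'}|S(u,x]|\Big\|_{(q)}\le Cq\Big\{\Big(\frac1n\int_u^{u'}y^{-a}h(y)\,dy\Big)^{1/2}+\frac1{nu^a}\Big\}.$$

*For $q=2$, the last term can be omitted, and $u=0$ is allowed.*

**Proof.** Symmetrize with independent random signs. Given the $Y_i$, the supremum is then a maximum of partial sums of independent symmetric variables. By Lévy's inequality, its $q$th moment is at most twice that of the full sum. Apply (C4) to the full sum, or compute its variance if $q=2$. □

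**Lemma A5.** *If $m=\lceil s\rceil$, $0<\delta\le1$ and $q\ge1$, then*

$$\big\|\,\|\hat G-G\|_{[0,\beta]}\big\|_{(q)}\le Cq\,\beta^{1-c}\Big\{\Big(\frac{\|f\|_{[0,\delta]}}n\Big)^{1/2}+M(s)\delta^{s+c}+\frac1{n\beta^c}\Big\}.$$

*The condition $f(0)\ge1/K$ is not needed here.*

**Proof.** By orthonormality and (A1), both $|\mathcal K(y;x)|$ and $\int\mathcal K^2(y;x)y^ady=\mathcal K(x;x)$ are at most $C\beta^{-2c}$. Also, $\int\mathcal K(y;x)y^ap_s(y)\,dy=p_s(x)$. By Lemma A1(i) and the Cauchy–Schwarz inequality,

$$|E\mathcal K(Y_1;x)-h(x)|\le C\beta^{-c}M(s)\delta^{s+c}+CM(s)\delta^s\le C\beta^{-c}M(s)\delta^{s+c}.$$

The variance of $\mathcal K(Y_1;x)$ is at most $C\|f\|_{[0,\delta]}\beta^{-2c}$. Taking the positive part does not increase the distance to $h(x)$. Now apply (C4), and integrate over $x\in[0,\beta]$ by Minkowski's inequality. □

Write $D=\hat G-G$ and $\hat\theta=1/\hat\mu$. Then

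$$\frac{\hat\mu}\mu-1=-\frac{\hat\theta-\theta}{\hat\theta},\qquad\hat F-F=\frac{D-(\hat\theta-\theta)F}{\hat\theta},\qquad|\hat\theta-\theta|\le|D(\infty)|.\tag{A5}$$

**Lemma A6.** *Let $a=1$, $f=f_n\in\mathcal F$, $n^{-1/2}\le\beta\to0$ and $\ell=\log(1/\beta)$. Let $\hat G$ be any estimator such that $\|D\|_{[0,\beta]}=O_p(n^{-1/2})$ and $D(x)=D(\beta)+S(\beta,x]$ for $x\ge\beta$. Then the corresponding $\hat\mu$ and $\hat F$ satisfy $\ell^{-1/2}\mathcal E(\hat\mu)\xrightarrow dZ$ and $\ell^{-1/2}\mathcal E(\hat F)\xrightarrow dW^*$.*

**Proof.** Put $\epsilon_n=(v\ell/n)^{1/2}$ and $W_n(t)=\epsilon_n^{-1}S(\beta,\beta^{1-t}]$ for $0\le t\le1$. By (A4), the covariance of $W_n$ converges to $\min(t,t')$. Its summands are bounded by $C\beta^{-1}(n\ell)^{-1/2}\to0$. So its finite-dimensional laws converge to those of $W$.

For $d\in\mathbb N$, Lemma A4 with $q=4$ and (A4) give

$$\limsup_{n\to\infty}E\Big[\max_{0\le j<d}\ \sup_{j/d\le t\le(j+1)/d}|W_n(t)-W_n(j/d)|^4\Big]\le C/d.$$

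Hence $\|W_n\|_{[0,1]}\xrightarrow dW^*$.

Lemma A4 also gives $\sup_{x\ge1/\ell}|D(x)-D(1/\ell)|=O_p((n^{-1}\log\ell)^{1/2})=o_p(\epsilon_n)$. Therefore

$$D(\infty)=\epsilon_n\{W_n(1)+o_p(1)\},\qquad\|D\|_{[0,1/\ell]}=\epsilon_n\{\|W_n\|_{[0,1]}+o_p(1)\}.$$

On $[0,1/\ell]$, we have $F\le C/\ell$, so $D-D(\infty)F=D+o_p(\epsilon_n)$. On $[1/\ell,\infty)$, we have $D-D(\infty)F=(1-F)D(1/\ell)+o_p(\epsilon_n)$. Both remainders are uniform in $x$. Thus

$$\|D-D(\infty)F\|_{[0,\infty)}=\epsilon_n\{\|W_n\|_{[0,1]}+o_p(1)\}.$$

Finally, $\hat\theta-\theta=D(\infty)$ with probability tending to one, and $\mu\epsilon_n=\sigma_f(\ell/n)^{1/2}$. Apply (A5). □

### Appendix B.2. Preliminary Results for the Lower Bounds

Given a function $u$ on $[0,1]$, extended by zero, put $U(x)=\int_0^xu$ and $f_u=(f_0+u)/\{1+U(1)\}$. Then

$$\mu_u=\frac{\mu_0+\int x^au}{1+U(1)},\qquad F_u-F_0=\frac{U-U(1)F_0}{1+U(1)}.\tag{A6}$$

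The likelihood ratio of one observation is $1+\xi$, where

$$\xi=\frac{w-E_0w}{1+E_0w},\qquad w=\frac u{f_0}\chi_{[0,1]},\qquad E_0w=\frac1{\mu_0}\int x^au.\tag{A7}$$

By Assumption I, $f_u\in\mathcal F_\eta$ for large $n$, provided that $\|u\|_{[0,1]}\to0$ and $[u]_s\le\frac12(1-\kappa)M(s)$ for all $s$.

Now let $a=1$ and $m^*=m^*(M)=\lfloor\exp\{(L_n-L_n^{1/2})/2\}\rfloor$. Fix $d$. Choose integers $1=m_0<\dots<m_d=m^*$ such that $2\log(m_j/m_{j-1})/L_n\to\tau_j>0$; thus $\sum_j\tau_j=1$. With $x_j=m_j^{-2}$ and $\sigma_0=\sigma_{f_0}$, define

$$e_j=\psi_{m_j}-\psi_{m_{j-1}},\qquad u_t=\frac{\sigma_0}{(nL_n)^{1/2}}\sum_{j=1}^d\frac{t_j}{\tau_j}e_j,\qquad t\in\mathbb R^d.$$

The subscript $t$ will refer to $u=u_t$.

**Lemma A7.** *Uniformly in $|t|\le L_n$, we have $f_t\in\mathcal F_\eta$ for large $n$, $\sigma_{f_t}\to\sigma_0$, $\sup|\xi_t|\to0$, and*

$$nE_0\xi_t^2=\sum_j\frac{t_j^2}{\tau_j}+o(|t|^2),\qquad\frac{\mu_t}{\mu_0}-1=-\sigma_0\Big(\frac{L_n}n\Big)^{1/2}\Big\{\sum_jt_j+o(|t|)\Big\},$$

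$$F_t(x_i)-F_0(x_i)=\sigma_0\Big(\frac{L_n}n\Big)^{1/2}\Big\{\sum_{j>i}t_j+o(|t|)\Big\},\qquad1\le i<d.$$

*The laws of the sample satisfy the hypothesis of (C5), with $\Sigma=\mathrm{diag}(\tau_1,\dots,\tau_d)$.*

**Proof.** By Lemma A2(i), $|e_j(y)|\le2/y$ and

$$e_j(y)=y^{-1}\chi_{\{x_j<y\le x_{j-1}\}}+r_{m_j}(y)-r_{m_{j-1}}(y).$$

Consequently,

$$\int ye_ie_j=L_n\{\tau_j\chi_{\{i=j\}}+o(1)\},\qquad\int_0^{x_i}e_j=L_n\{\tau_j\chi_{\{j>i\}}+o(1)\},\qquad\int ye_j=O(1),$$

where the second relation includes $i=0$.

On $[0,1]$, the function $u_t$ is thus a polynomial of degree less than $m^*$, with $n\int yu_t^2=O(|t|^2)$. Apply Lemma A3 with $\zeta=L_n^{1/2}$. It gives $\|u_t\|_{[0,1]}=O(L_nn^{-\rho})\to0$ and $[u_t]_s\le O(L_ne^{-\sqrt{L_n}})M(s)$ for all $s$. This proves the first three claims.

By Lemma A1(ii), replacing $1/f_0(y)$ by $1/f_0(0)$ changes $\int ye_ie_j/f_0$ by $O(1)$. Hence

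$$nE_0w_t^2=\frac n{\mu_0}\int_0^1\frac{yu_t^2}{f_0}=\sum_j\frac{t_j^2}{\tau_j}+o(|t|^2),\qquad n(E_0w_t)^2=O(|t|^2/L_n).$$

The three expansions now follow from (A6), (A7), and $F_0(x_i)\to0$ for $i\ge1$.

For fixed $t$, the log-likelihood ratio is $\sum_i\xi_t(Y_i)-\{\frac12+o(1)\}\sum_i\xi_t^2(Y_i)$. Under $f_0$, the second sum tends in probability to $t'\Sigma^{-1}t$, because its variance is at most $\sup\xi_t^2\cdot nE_0\xi_t^2\to0$. Up to a factor $1+o(1)$, the first sum is linear in $t$, and Lindeberg's theorem applies to it. □

### Appendix B.3. Proofs of Main Results

**Proof of Theorem 1.** Take $\beta=n^{-1/2}$. Then $\|\hat G_C-G\|_{[0,\beta]}\le\hat G_C(\beta)+G(\beta)$, which has expectation $2G(\beta)=O(n^{-1/2})$. Apply Lemma A6. The truncation at $1/n$ there is inactive with probability tending to one. □

**Proof of Theorem 2.** By (2) and Lemma A1(iii), $\log(1/\beta)\sim L_n$ and $n^{1/2}\beta\to\infty$. By (2) and Lemma A5, $\|D\|_{[0,\beta]}$ has $L^q$ norm $O(n^{-1/2})$ for every $q$. Lemma A6 gives the limit laws.

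By Lemma A4, $\|D\|_{[0,\infty)}$ has $L^q$ norm $O((L_n/n)^{1/2})$ for every $q$. Markov's inequality then shows that $P[\hat\theta<\theta/2]$ decreases faster than every power of $n$. By (A5), both errors are at most $2\|D\|_{[0,\infty)}/\hat\theta$, and $1/\hat\theta\le n$ always. Hence the normalized errors have bounded moments of every order, which proves convergence of the moments. □

**Proof of Theorem 3.** The upper bounds over $\mathcal F$ follow from Theorem 2, because the sequence $f_n$ there is arbitrary.

For the lower bounds over $\mathcal F_\eta$, apply Lemma A7 and (C5)(a) with $m_j=\lfloor(m^*)^{j/d}\rfloor$, so that $\tau_j=1/d$. For $\mu$, take $d=1$, which gives the bound $E|Z|^q$. For $F$, use

$$\|\check F-F_t\|_{[0,\infty)}\ge\max_{1\le i<d}|\check F(x_i)-F_t(x_i)|.$$

The limiting parameter is $(\sum_{j>i}t_j)_{1\le i<d}$. The resulting bound is $E\max_{1\le i<d}|W(i/d)|^q$, which tends to $E[(W^*)^q]$ as $d\to\infty$. □

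**Proof of Theorem 4.** Let $j^*$ be the first index with $\ell_{j^*}>L_n$. It exists by Lemma A1(iii). Note that $J=O((\log\log n)^2)$ and $z_k^2\le C\log\ell_k$ for all $k\le J$.

*Step 1: bias.* Let $j\ge j^*$ and $N=N_j$, and choose $s$ with $\Lambda_n(s)<\ell_j$. Since $\ell_j\ge\lambda_n\to\infty$, we have $b_N\ge2e^{\ell_j/2}$ and $s+1\le e^{\ell_j/2}\le N$. By Lemmas A1(i) and A2(iii),

$$|ET_j-\theta|=\theta\Big|\int_0^1\Pi_N\,(f-p_s)\Big|\le CM(s)\frac{\Gamma(2s+2)}{b_N^{2s+2}}\le CM(s)\{(s+1)^2e^{-\ell_j}\}^{s+1}\le Cn^{-1/2}.$$

*Step 2: noise.* By Lemma A2(ii), $0\le\bar\psi_{N_k}\le C\ell_k^6e^{\ell_k}\le n^{1/2}(\log n)^{-2}$. Also, $2\log N_k=\ell_k+O(\log\ell_k)$. By the same lemma and (A4), the second moments of $\bar\psi_{N_k}(Y_1)$ and of $(\bar\psi_{N_k}-\bar\psi_{N_i})(Y_1)$, $i<k$, are at most $v\ell_k\{1+O(\ell_k^{-1/3})\}$. Hence, for $j\ge j^*$ and $q\ge1$,

$$\|T_j-\theta\|_{(2)}\le\{1+o(1)\}(v\ell_j/n)^{1/2},\qquad\|T_j-\theta\|_{(q)}\le Cq(\ell_j/n)^{1/2}.$$

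Lemma A1(ii) and (C4) also give

$$\|\hat v-v\|_{(q)}\le Cq\,n^{-\alpha/4}.\tag{A8}$$

In particular, $P[\hat v<v(1-1/\log n)]=O(1/n)$.

For $j^*\le i<k$, let $A_{ik}=\{|T_i-T_k|>z_k(\hat v\ell_k/n)^{1/2}\}$. Outside the event just bounded, Step 1 shows that $A_{ik}$ forces the centered difference to exceed $z_k(v\ell_k/n)^{1/2}\{1-O(\ell_k^{-1/2})\}$. At this threshold, the term $bx$ in (C4) is $o(1)$. Therefore

$$P[A_{ik}]\le2\exp\big[-\tfrac12z_k^2\{1-O(\ell_k^{-1/3})\}\big]+O(1/n)\le Ce^{-z_k^2/2}.$$

*Step 3: selection.* If $\hat\jmath=j>j^*$, then $A_{j-1,k}$ occurs for some $k\ge j$. Hölder's inequality with $q=z_k^2$ gives

$$E[(T_j-\theta)^2\chi_{A_{j-1,k}}]\le\|T_j-\theta\|_{(2q)}^2\,P[A_{j-1,k}]^{1-1/q}\le Cz_k^4e^{-z_k^2/2}\ell_k/n.$$

Since $z_k^4\le C(k+1)\omega_n^2$ and $\ell_k\le\lambda_ne^{\sqrt k}$, summation over $j\le k$ and over $k$ yields

$$E[(T_{\hat\jmath}-\theta)^2\chi_{\{\hat\jmath>j^*\}}]\le C\frac{\lambda_n}n\,\omega_n^2e^{-\omega_n/2}\sum_k(k+1)^{-2}=o(\lambda_n/n).$$

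If $\hat\jmath<j^*$, then $|T_{\hat\jmath}-T_{j^*}|\le z_{j^*}(\hat v\ell_{j^*}/n)^{1/2}$ by definition. Altogether,

$$E(T_{\hat\jmath}-\theta)^2\le\{1+o(1)\}\frac{v\ell_{j^*}}n\big(1+z_{j^*}\chi_{\{j^*>0\}}\big)^2.$$

*Step 4: conclusion.* We always have $|T_{\hat\jmath}-\theta|\le\max_{j\ge j^*}|T_j-\theta|+z_J(\hat v\ell_J/n)^{1/2}$. The right side has $L^q$ norm $O(n^{-1/3})$ for every $q$. So $P[|T_{\hat\jmath}-\theta|>n^{-1/4}]$ decreases faster than every power of $n$.

On this event, $|\tilde\mu/\mu-1|\le Cn$. Off it, $|\tilde\mu/\mu-1|=\{1+o(1)\}\mu|T_{\hat\jmath}-\theta|$. As $\mu^2v=\sigma_f^2$,

$$R_n(\tilde\mu;\mathcal F)\le\{1+o(1)\}\,\ell_{j^*}\big(1+z_{j^*}\chi_{\{j^*>0\}}\big)^2.$$

If $L_n<\lambda_n$, then $j^*=0$, which gives the first bound. Otherwise, put $x=\log(L_n/\lambda_n)$, so that $(j^*-1)^{1/2}\le x<(j^*)^{1/2}$. Then

$$\ell_{j^*}\le L_ne^{1/\max(1,x)},\qquad z_{j^*}^2\le2(x+1)+8\log(x^2+2)+\omega_n.$$

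These inequalities give the second bound. □

**Proof of Theorem 5.** (i) Let $x=\log(L_n/\lambda_n)\to\infty$, and fix $0<\varepsilon<1$. Use Lemma A7 with $d=1$ and $t^2=2(1-\varepsilon)x\le2\log L_n$.

Under $f_t$, the log-likelihood ratio of the sample has mean $nE_0[(1+\xi_t)\log(1+\xi_t)]\sim t^2/2$ and variance $O(t^2)$. Let $\Omega$ be the event that it is at most $(1-\varepsilon/2)x$. Then $P_t[\Omega]\to1$, and

$$E_t[(\check\mu-\mu_0)^2\chi_\Omega]\le e^{(1-\varepsilon/2)x}\,O(\lambda_n/n)=o(L_n/n).$$

On the other hand, $(\mu_t-\mu_0)^2\sim\mu_0^2\sigma_0^2t^2L_n/n$. By Minkowski's inequality on $\Omega$,

$$E_t[\mathcal E(\check\mu)^2]\ge\{1+o(1)\}\,2(1-\varepsilon)xL_n.$$

Let $\varepsilon\to0$.

(ii) Use Lemma A7 with $d=2$, $m_1=m^*(M')$ and $m_2=m^*(M)$, so that $(\tau_1,\tau_2)=(\tau,1-\tau)$. For fixed $t$ with $t_2=0$, the polynomial $u_t$ has degree less than $m_1$. Lemma A3, applied to $M'$, then shows that $f_t\in\mathcal F(M')$ for large $n$.

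Suppose that $R_n(\check\mu;\mathcal F(M))\le AL_n$ along a subsequence, where $L_n=L_n(M)$. Put $V_n=-\sigma_0^{-1}(n/L_n)^{1/2}(\check\mu/\mu_0-1)$. By (C5)(b) and Fatou's lemma, there is a randomized statistic $V$, based on independent $X_j\sim N(t_j,\tau_j)$, such that

$$E_t(V-t_1-t_2)^2\le A\ \text{ for all }t,\qquad E_t(V-t_1)^2\le\tau\ \text{ when }t_2=0.$$

When $t_2=0$, the variable $X_1$ is sufficient, and it is an admissible estimator of $t_1$ with risk $\tau$. Strict convexity of the loss forces $V=X_1$ almost surely. All the Gaussian laws are equivalent, so $V=X_1$ under every $t$. The first inequality then reads $\tau+t_2^2\le A$ for all $t_2$, which is impossible. □

**Proof of Theorem 6.** Put $\epsilon_n=n^{-1/2}e^{(a-1)L_n/2}$. By (2) and Lemma A1(iii),

$$\epsilon_n\asymp n^{-1/2}\beta^{1-c},\qquad n^{1/2}\beta^c\to\infty,\qquad\epsilon_n=O(n^{-\rho}).$$

Since $\int_\beta^\infty y^{-a}h\le C\beta^{1-a}$, Lemmas A4 and A5 show that $\|D\|_{[0,\infty)}$ has $L^q$ norm $O(\epsilon_n)$ for every $q$. The upper bounds follow from (A5), as in the proof of Theorem 2.

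For the lower bounds, fix $\zeta$ with $C_0e^{-\zeta}\le(1-\kappa)/2$. Put

$$m=\lfloor e^{(L_n-\zeta)/2}\rfloor,\qquad u=n^{-1/2}\Big(\sum_{k<m}\gamma_k^2\Big)^{-1/2}\sum_{k<m}\gamma_kQ_k.$$

Then $n\int_0^1x^au^2=1$, so $f_u\in\mathcal F$ by Lemma A3. By (A2), $U(1)\asymp n^{-1/2}m^{a-1}\asymp\epsilon_n$. By the Cauchy–Schwarz inequality, $\int_0^1x^a|u|$ and $\int_{1/2}^1|u|$ are $O(n^{-1/2})=o(\epsilon_n)$. Since $F_0(1/2)<1$, (A6) gives

$$|\mu_u-\mu_0|\asymp\epsilon_n,\qquad|F_u(1/2)-F_0(1/2)|\asymp\epsilon_n.$$

By (A7), $E_0\xi^2=O(1/n)$. Hence the chi-square divergence between the two laws of the sample is bounded, and their total variation distance is bounded away from 1. Le Cam's two-point argument completes the proof. □
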